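\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bK}{\mathbb{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\bR}{\underline{\mathsf{R}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\rk}{rk}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Lower Bounds for Products of Ordinary Differential Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over an infinite field, two commutative polynomials of bidegree $(n,n)$ can be multiplied with $(2n+1)^2$ nonscalar multiplications.
We prove, with no hypothesis on the cost of matrix products, that linear differential operators of the same bidegree require more.
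In characteristic zero, every straight-line program for their product uses at least $6n^2-\bigO(n^2/\log n)$ nonscalar multiplications or divisions, and the border rank is at least $5n^2-\bigO(n^2/\log n)$.
In characteristic~$p>0$, at least $(5-1/p)n^2-\bigO(pn)$ nonscalar operations are needed.
The first bound has an analogue for every finitely generated domain that satisfies no polynomial identity and whose growth ratio tends to~$1$.
\end{abstract}

\noindent
{\bf Categories and Subject Descriptors:} F.2.1 [{\bf Theory of Computation}]: Numerical Algorithms and Problems -- \emph{Computations on polynomials}

\noindent
{\bf General Terms:} Theory

\section{Introduction}

Let $\bK$ be an infinite field.
If only multiplications between input-dependent quantities are counted, the cost of a product in $\bK[X,Y]$ is known exactly.
For factors of degree at most $n$ in each variable, evaluation and interpolation use $(2n+1)^2$ multiplications, one for each coefficient of the output, and no algorithm uses fewer.
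A differential operator of order~$n$ with coefficients of degree~$n$ is stored in an array of the same shape as such a polynomial.
Only the commutation rule differs.
\emph{Does this rule force any algorithm to multiply more?}

The cost of operator products has so far been measured against that of matrix products.
In characteristic zero, van der Hoeven~\cite{vdH02} reduced the former to the latter.
Bostan, Chyzak and Le~Roux~\cite{BCL08} improved the constant in this reduction, proved its converse, and gave a softly quadratic algorithm in every fixed positive characteristic.
Benoit, Bostan and van der Hoeven~\cite{BBH12} treated unbalanced bidegrees.
For skew polynomials over cyclic Galois algebras, Chen and Ye~\cite{CY24} proved a lower bound in terms of the exponent~$\omega$ of matrix multiplication.
These results would answer our question in characteristic zero if $\omega>2$ were known.
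It is not, and a recent preprint brings the upper bound over~$\mathbb{C}$ down to $9/4$~\cite{OAI26}.
As we recall in~\S\ref{sec:naive}, transferring the published unconditional bounds for matrices gives less than the size of the output.
We know of no earlier lower bound for operators with a constant greater than~$4$ in front of~$n^2$.

This article answers the question positively, for large~$n$ and in every characteristic.
In characteristic zero, a short argument in~\S\ref{sec:first} gives the constant~$5$.
Our main result, Theorem~\ref{th:six} in~\S\ref{sec:better}, raises it to~$6$: asymptotically, operators need at least one and a half times as many multiplications as polynomials.
The same section gives the constant~$5$ for approximate bilinear algorithms.
Positive characteristic is discussed in~\S\ref{sec:p}; in characteristic~$2$, for instance, the constant lies between $9/2$ and~$7$.
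In~\S\ref{sec:other}, we show that the only noncommutative feature that the main bound needs is the absence of a polynomial identity.

Our bounds hold for both algebras of~\cite{BCL08}, namely $\bK[X]\langle\partial\rangle$, where $\partial X=X\partial+1$, and $\bK[X]\langle\theta\rangle$, where $\theta X=X(\theta+1)$.
They are collected in Table~\ref{table:bounds}.
The field is infinite throughout; the lower bounds pass to finite fields by extension of scalars.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|cc}
 & $\bK[X,Y]$ & Operators, char.~$0$ & Operators, fixed char.~$p$\\
\hline
Nonscalar operations & $4$ & $\geq6$ & $\geq5-1/p$ and $\geq 6-\bigO(1/\log p)$\\
Border rank & $4$ & $\geq5$ & $\geq5-\bigO(1/\log p)$
\end{tabular}
\caption{\label{table:bounds}Cost of a product in bidegree $(n,n)$, divided by $n^2$, as $n\to\infty$.}
\end{center}
\end{table}

\paragraph*{Approach and related techniques}
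Evaluation at a point is a linear form $\lambda$ on $\bK[X,Y]$ for which the bilinear form $\lambda(BA)$ has rank one.
For operators in characteristic zero, any linear form that is nonzero on a certain test operator has large rank.
We turn this into a statement about bases: every basis of the linear forms on the output has a subfamily of size $o(n^2)$ that already carries a lower bound of about $2n^2$ multiplications.
For a basis adapted to a given algorithm, each of the other forms accounts for one more multiplication.

The last step is the substitution method (see~\cite{AS81,BCS97}).
The bound $2n^2$ comes from the Koszul flattenings of Landsberg and Ottaviani~\cite{LO15}, which generalize Strassen's equations~\cite{Str83}.
Bl\"aser~\cite{Bl99,Bl01} and Landsberg~\cite{La14} combined these two kinds of argument to obtain the bounds $\frac52n^2-o(n^2)$ and $3n^2-o(n^2)$ for matrices, and we follow their plan.
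Their small subfamily exists because a flattening of matrix multiplication splits into $n$ equal blocks, so that its rank is controlled by a polynomial of low degree.
We know of no such splitting for operators.
The substitute, Proposition~\ref{prop:sparse}, is our main technical contribution.
Its proof borrows the idea of changing several coordinates at a time from the rank approximation algorithm of Bl\"aser, Jindal and Pandey~\cite{BJP18}.

\paragraph*{Spaces of operators}
We write $W=\bK[X]\langle D\rangle$, where $D$ is $\partial$ or~$\theta$; in the first case, $\theta$ stands for~$X\partial$.
The operators of bidegree at most $(d,r)$ form the span $W_{d,r}$ of the $X^iD^j$ with $i\leq d$ and $j\leq r$.
For the lexicographic order, the leading term of $X^iD^j\cdot X^{i'}D^{j'}$ is $X^{i+i'}D^{j+j'}$.
Hence $W$ has no zero divisors, and the products of two elements of $W_{d,r}$ span $W_{2d,2r}$.
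We fix $d,r\geq1$ and set
\[
m=\min(d,r),\qquad N=(d+1)(r+1),\qquad Z=W_{2d,2r},\qquad c=\dim Z=(2d+1)(2r+1).
\]
We shall need to enlarge or shrink the input space slightly.
Let $V_k=W_{d+k,r+k}$ for $k\geq-m$, and $U_j=W_{j,j}$ for $j\geq0$.
Then
\begin{equation}\label{eq:incl}
U_iU_j\subseteq U_{i+j},\qquad U_jV_k\subseteq V_{k+j},\qquad V_kU_j\subseteq V_{k+j},\qquad V_{-k}V_k\subseteq Z\quad(|k|\leq m).
\end{equation}
The loss caused by these changes is measured by
\begin{equation}\label{eq:delta}
\delta(k):=\dim V_k-\dim V_{-k}=2k(d+r+2)\leq 4kN/m\qquad(0\leq k\leq m).
\end{equation}

\paragraph*{Complexity measures}
Let $\sL(d,r)$ be the least number of multiplications and divisions in a straight-line program that computes the coefficients of $BA$ from those of $B,A\in V_0$, when $\bK$-linear operations are free.
Let $\sR(d,r)$ be the rank of the bilinear map $V_0\times V_0\to Z$.
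Its border rank $\bR(d,r)$ is the least~$\rho$ such that the map lies in the Zariski closure of the maps of rank at most~$\rho$, over an algebraic closure of~$\bK$.
Both $\sL$ and $\bR$ are at most~$\sR$.
By Strassen's elimination of divisions (\cite{Str73}, \cite[\S14.1]{BCS97}), there is an identity
\begin{equation}\label{eq:algo}
BA=\sum_{i=1}^{\sL(d,r)}f_i(B,A)\,f'_i(B,A)\,w_i\qquad(B,A\in V_0),
\end{equation}
with $w_i\in Z$ and with linear forms $f_i,f'_i$ on $V_0\times V_0$.

\paragraph*{Useful facts of linear algebra}
A \emph{pencil\/} is a family $\varphi_t=\varphi+t\psi$ of bilinear forms on a product $F\times F'$ of finite-dimensional spaces.
For all but finitely many $t\in\bK$, the rank of $\varphi_t$ equals its rank over~$\bK(t)$, which is at least $\rk\varphi$ and at least $\rk\psi$.
We say that $a\in F'[t]$ is a \emph{solution modulo~$t^j$\/} if $t^j$ divides $\varphi_t(b,a)$ for all $b\in F$.

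\begin{lemma}\label{lem:pencil}
\emph{(a)} Let $b_1,\dots,b_s$ be in the left kernel of $\varphi$, and let $a_1,\dots,a_s$ be solutions modulo~$t^j$, with $j\geq1$.
If the coefficient of $t^j$ in the matrix $\bigl(\varphi_t(b_i,a_{i'})\bigr)$ is invertible, then $\rk\varphi_t\geq\rk\varphi+s$ for all but finitely many~$t$.

\emph{(b)} If every vector in a subspace of codimension $\eta$ of $F'$ is the constant term of a solution modulo~$t^{\ell+1}$, then $\eta\geq\frac{\ell}{\ell+1}\rk\psi$.
\end{lemma}

\begin{proof}
(a) Choose $\rk\varphi$ vectors on each side on which $\varphi$ has an invertible matrix, and append the $b_i$'s and the $a_i$'s.
In the resulting matrix of~$\varphi_t$, divide the last $s$ columns by~$t^j$ and set $t=0$.
The outcome is block triangular, with invertible diagonal blocks.

(b) Let $\rho$ be the rank of $\varphi_t$ over $\bK(t)$.
Lift a basis of the subspace to solutions, and complete them with $\eta$ constant vectors to a basis of $F'[[t]]$ over $\bK[[t]]$.
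In this basis, all but $\eta$ columns of $\varphi_t$ are divisible by $t^{\ell+1}$, so every minor of size~$\rho$ has valuation at least $(\ell+1)(\rho-\eta)$.
By the Cauchy--Binet formula, the same holds in constant bases.
There, some such minor is a nonzero polynomial of degree at most~$\rho$.
Thus $(\ell+1)(\rho-\eta)\leq\rho$, and we conclude from $\rho\geq\rk\psi$.
\end{proof}

We also use that, for $y\in\bK^q$, exterior multiplication by $y$ from $\Lambda^a\bK^q$ to $\Lambda^{a+1}\bK^q$ has rank at most $\binom{q-1}{a}$.
This is seen by taking $y$, if nonzero, as a basis vector.

\section{Naive bounds}\label{sec:naive}

\paragraph*{Counting outputs}
The $w_i$'s in Eq.~\eqref{eq:algo} span $Z$, so $\sL(d,r)\geq c$.
Likewise, $\bR(d,r)\geq c$.
For commutative polynomials, both inequalities are equalities.

\paragraph*{Transfer from matrices}
In characteristic zero, the reduction of~\cite[\S3.2]{BCL08} performs a product of matrices of size about $n/3$ inside a product in $\bK[X]\langle\theta\rangle$ of bidegree $(n,n)$.
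No linear reduction can reach a size greater than $n+1$, because each operator has only $(n+1)^2$ coefficients.
Even at that size, the bound $3n^2-o(n^2)$ of~\cite{La14} stays below~$c$.

\paragraph*{Substitution}
We put this method in the form that we need.
A \emph{form of size~$H$\/} is an $H\times H$ matrix $\Phi$ of linear forms on~$Z$.
For $|k|\leq m$, it defines a bilinear form
\[
\Phi(B,A)=\sum_{\alpha,\beta}\Phi_{\alpha,\beta}(B_\alpha A_\beta)\qquad\text{on }V_{-k}^H\times V_k^H,
\]
whose rank is denoted $\rk_k\Phi$.
Operators multiply vectors entrywise, and associativity gives
\begin{equation}\label{eq:balance}
\Phi(BP,A)=\Phi(B,PA)
\end{equation}
whenever all the $B_\alpha PA_\beta$ lie in~$Z$.
A linear form on $Z$ is a form of size~$1$.

Renumber Eq.~\eqref{eq:algo} so that $w_1,\dots,w_c$ is a basis of~$Z$.
From now on, $\lambda_1,\dots,\lambda_c$ is the dual basis.

\begin{lemma}\label{lem:subst}
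Let $E(y)$ be an $H\times H$ matrix of linear forms in $y\in\bK^q$, such that $E^{\mathsf T}=\pm E$ and $\rk E(y)\leq\rho_E$ for all~$y$.
If the entries of a $q$-tuple $\mu$ lie in the span of $\sigma$ of the $\lambda_i$'s, then
\[
\rk_0E(\mu)\leq\rho_E\,\bigl(\sL(d,r)-c+\sigma\bigr).
\]
\end{lemma}

\begin{proof}
Polarizing Eq.~\eqref{eq:algo} gives $BA'+B'A=\sum_i\pi_i\bigl((B,A),(B',A')\bigr)\,w_i$, where the bilinear form $\pi_i=f_i\otimes f'_i+f'_i\otimes f_i$ has rank at most~$2$.
Let $\Phi=E(\mu)$, and consider the bilinear form on $(V_0\times V_0)^H$ given by
\[
\sum_{\alpha,\beta}\Phi_{\alpha,\beta}(B_\alpha A'_\beta+B'_\beta A_\alpha)=\Phi(B,A')\pm\Phi(B',A).
\]
The right-hand side has rank $2\rk_0\Phi$, as its two terms involve disjoint variables.
The left-hand side is $\sum_iE\bigl(\mu(w_i)\bigr)\otimes\pi_i$.
Each term of this sum has rank at most $2\rho_E$, and $\mu(w_i)=0$ for at least $c-\sigma$ indices.
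\end{proof}

The task is therefore to find forms of large rank that involve few elements of a basis over which we have no control.

\section{Separation between products of polynomials and operators}\label{sec:first}

\subsection{Test operators}

A nonzero $G\in U_{2\kappa}$ is called a \emph{test operator of type\/} $(s,\kappa)$ if, for every linear form $\lambda$ on $U_{2\kappa}$ with $\lambda(G)\neq0$, the bilinear form $\lambda(PQ)$ has rank at least $s$ on $U_\kappa\times U_\kappa$.
In $\bK[X,Y]$ there is none with $s\geq2$, as evaluation at a point shows.
The next lemma is a truncated relative of Bernstein's inequality~\cite{Be72}.
Its proof uses the flat extension argument familiar from moment problems~\cite{CF96}.

\begin{lemma}\label{lem:test}
If the characteristic of\/ $\bK$ is zero or at least $s\geq1$, then $X^s$ is a test operator of type $(s,2s)$.
\end{lemma}

\begin{proof}
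Let $\lambda$ be a linear form on $U_{4s}$, and let $\rho_i$ be the rank of $\lambda(PQ)$ on $U_i\times U_i$.
We assume that $\rho_{2s}<s$ and prove that $\lambda(X^s)=0$.
Among the $s+1$ integers $\rho_s\leq\dots\leq\rho_{2s}$, two consecutive ones are equal, say $\rho_i=\rho_{i+1}=\rho$.
The ranks on $U_i\times U_{i+1}$ and on $U_{i+1}\times U_i$ are then also~$\rho$.
Consequently,
\[
I:=\{Q\in U_{i+1}:\lambda(U_{i+1}Q)=0\}=\{Q\in U_{i+1}:\lambda(U_iQ)=0\},
\]
and $U_i$ maps onto the quotient $F=U_{i+1}/I$, which has dimension~$\rho$.
Write $[Q]$ for the class of~$Q$.

Let $u\in U_1$.
If $Q\in U_i\cap I$, then $\lambda(U_iuQ)=0$, so $uQ\in I$.
Therefore the rule $\hat u[Q]=[uQ]$, for $Q\in U_i$, defines an endomorphism of~$F$.
Now let $v\in U_1$ and $P,Q\in U_i$, and choose $Q'\in U_i$ with $[Q']=[vQ]$.
Then $\hat u\hat v[Q]=[uQ']$, and $\lambda(PuQ')=\lambda(PuvQ)$ because $Pu\in U_{i+1}$.
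Since the forms $\lambda(P\,\cdot)$ with $P\in U_i$ separate the points of~$F$, the relation $\theta X-X\theta=X$ between $X,\theta\in U_1$ yields
\[
\hat\theta\hat X-\hat X\hat\theta=\hat X.
\]
It follows that $j\hat X^j=\hat\theta\hat X^j-\hat X^j\hat\theta$, so that $\hat X^j$ has trace zero for $1\leq j\leq\rho<s$.
By Newton's identities, $\hat X$ is nilpotent, and so $\hat X^s=0$.
As $i\geq s$, we get $[X^s]=\hat X^s[1]=0$.
Thus $X^s\in I$ and $\lambda(X^s)=0$.
\end{proof}

\subsection{A greedy choice of linear forms}

Procedure \textsf{Select} in Fig.~\ref{fig:select} uses a test operator to gain $s$ units of rank with each new basis element.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
\begin{center}\textsf{Select}$(\lambda_1,\dots,\lambda_c,G)$\end{center}
\textbf{Input:} a basis of the dual of $Z$; a test operator $G$ of type $(s,\kappa)$, with $\kappa\leq m$.\\
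\textbf{Output:} a combination $\lambda$ of at most $(\rk_0\lambda)/s$ of the $\lambda_i$'s, with $\rk_0\lambda\geq N-\delta(\kappa)$.\\[1mm]
1. Set $\lambda:=0$.\\
2. While there are nonzero $B,A\in V_{-\kappa}$ with $\lambda(BV_\kappa)=\lambda(V_\kappa A)=0$:\\
\hspace*{2em}2.1 Choose $i$ such that $\lambda_i(BGA)\neq0$.\\
\hspace*{2em}2.2 Replace $\lambda$ by $\lambda+t\lambda_i$, for a $t\in\bK$ that increases $\rk_0\lambda$ by at least $s$.\\
3. Return $\lambda$.
\end{minipage}}
\end{center}
\vskip-10pt
\caption{\label{fig:select}Selection of a sparse linear form of large rank.}
\end{figure}

\begin{proposition}\label{prop:select}
Procedure \textsf{Select} terminates and is correct.
\end{proposition}

\begin{proof}
Step~2.1 is possible because $BGA$ is a nonzero element of~$Z$.
The linear form $P\mapsto\lambda_i(BPA)$ on $U_{2\kappa}$ is nonzero at~$G$.
Hence there are $P_1,\dots,P_s$ and $Q_1,\dots,Q_s$ in $U_\kappa$ for which the matrix $\bigl(\lambda_i(BP_aQ_bA)\bigr)_{a,b}$ is invertible.
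By Eqs.~\eqref{eq:incl} and~\eqref{eq:balance}, the $BP_a$'s lie in the left kernel of $\lambda$ on $V_0\times V_0$, and the $Q_bA$'s in its right kernel.
Lemma~\ref{lem:pencil}(a), with $j=1$, shows that Step~2.2 is possible.
This also proves termination and the bound on the number of $\lambda_i$'s used.

On exit, $\lambda$ has rank $\dim V_{-\kappa}$ on $V_{-\kappa}\times V_\kappa$ or on $V_\kappa\times V_{-\kappa}$.
Replacing $V_\kappa$ by $V_0$ lowers this rank by at most $\dim V_\kappa-N$, and replacing $V_{-\kappa}$ by $V_0$ does not lower it.
\end{proof}

Lemma~\ref{lem:subst}, with $H=q=1$ and $E(y)=y$, gives $\sL(d,r)\geq c+(1-1/s)\rk_0\lambda$ for the output~$\lambda$ of \textsf{Select}.
Together with Lemma~\ref{lem:test} and Eq.~\eqref{eq:delta}, this proves our first bound.

\begin{theorem}\label{th:five}
Let $s\geq1$.
If $m\geq2s$ and the characteristic of\/ $\bK$ is zero or at least~$s$, then
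\[
\sL(d,r)\geq(2d+1)(2r+1)+\Bigl(1-\frac1s\Bigr)\Bigl(1-\frac{8s}{m}\Bigr)(d+1)(r+1).
\]
\end{theorem}

With $s=2$, operators are strictly more expensive than polynomials in every characteristic as soon as $m>16$.
In characteristic zero, $s=\lfloor\sqrt n\rfloor$ gives $\sL(n,n)\geq5n^2-\bigO(n^{3/2})$.

\section{Better constants}\label{sec:better}

A form of size $1$ has rank at most~$N$, so \S\ref{sec:first} cannot give more than $c+N$.
To approach $c+2N$, we apply Lemma~\ref{lem:subst} to a matrix $E$ with $\rho_E$ close to $H/2$.
In~\S\ref{ssec:sparse}, we show that any form can be replaced by a sparse one of nearly the same rank.
In~\S\ref{ssec:interp} and~\S\ref{ssec:six}, we construct a form $E(\mu)$ of rank close to~$HN$.

\subsection{Sparse forms of nearly maximal rank}\label{ssec:sparse}

For forms of size $H>1$, the stopping condition of \textsf{Select} has to be replaced by a stronger one.
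We add up to $\ell$ terms at a time, and we keep track of $\ell$ different ranks.

\begin{proposition}\label{prop:sparse}
Let $G$ be a test operator of type $(s,\kappa)$, and let $\ell\geq1$ satisfy $2\ell\kappa\leq m$.
Let $\Phi_1,\dots,\Phi_g$ be forms of size~$H$, and let $\Psi$ be in their span.
There is a linear combination $\Phi$ of at most $\ell^2HN/s$ of the $\Phi_i$'s such that
\[
\rk_0\Phi\geq\frac{\ell}{\ell+1}\rk_0\Psi-H\,\delta(2\ell\kappa).
\]
\end{proposition}

We first describe~$\Phi$.
Define the potential
\[
\Pi(\Phi)=\sum_{j=1}^{\ell}\rk_{(2j-1)\kappa}\Phi\leq\ell HN.
\]
Call $\Phi$ \emph{stable\/} if $\Pi(\Phi+\Theta)<\Pi(\Phi)+s$ for every combination $\Theta$ of at most $\ell$ of the $\Phi_i$'s.
Starting from~$0$ and adding such combinations as long as one raises $\Pi$ by at least~$s$, we reach a stable form in at most $\ell HN/s$ steps.
It involves at most $\ell^2HN/s$ of the $\Phi_i$'s.

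Let $z=(z_1,\dots,z_g)$ be central indeterminates, let $(z)$ be the ideal that they generate in $\bK[z]$, and set $\Phi_z=\Phi+\sum_iz_i\Phi_i$.
The next lemma says that, after multiplication by a power of~$G$, each vector in the kernel of a stable form extends to an approximate kernel vector of~$\Phi_z$.

\begin{lemma}\label{lem:lift}
Let $\Phi$ be stable, and let $A\in V_0^H$ satisfy $\Phi(V_0^H,A)=0$.
For $0\leq j\leq\ell$, there is $A^{(j)}\in V_{2j\kappa}^H[z]$ with constant term $G^jA$ such that
\[
\Phi_z\bigl(B,A^{(j)}\bigr)\in(z)^{j+1}\qquad\text{for all }B\in V_{-2j\kappa}^H.
\]
\end{lemma}

\begin{proof}
Take $A^{(0)}=A$.
For $j\geq1$, set $k=(2j-1)\kappa$ and $A'=A^{(j-1)}\in V_{k-\kappa}^H[z]$.
For $B\in V_{-k+\kappa}^H$, the polynomial $\Phi_z(B,A')$ lies in $(z)^j$; let $\gamma(B)$ be its homogeneous part of degree~$j$.
We claim that
\begin{equation}\label{eq:claim}
B\in V_{-k-\kappa}^H\ \text{ and }\ \Phi\bigl(B,V_{k+\kappa}^H\bigr)=0\quad\Longrightarrow\quad\gamma(BG)=0.
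\end{equation}

Suppose that $\gamma(BG)\neq0$ for such a~$B$.
A monomial of $\gamma(BG)$ involves at most $j$ variables, so $\gamma(BG)$ is nonzero at a point $\zeta\in\bK^g$ with at most $j\leq\ell$ nonzero coordinates.
The linear form $\lambda(P)=\gamma(BP)(\zeta)$ on $U_{2\kappa}$ is nonzero at~$G$.
Choose $P_1,\dots,P_s$ and $Q_1,\dots,Q_s$ in $U_\kappa$ such that the matrix $\bigl(\lambda(P_aQ_b)\bigr)$ is invertible.
Consider the pencil $\Phi_{t\zeta}$ on $V_{-k}^H\times V_k^H$.
Eqs.~\eqref{eq:incl} and~\eqref{eq:balance} give the three hypotheses of Lemma~\ref{lem:pencil}(a):
\begin{enumerate}
\item each $BP_a$ lies in $V_{-k}^H$ and is in the left kernel of~$\Phi$, since $P_aV_k^H\subseteq V_{k+\kappa}^H$;
\item each $Q_bA'(t\zeta)$ lies in $V_k^H[t]$ and is a solution modulo~$t^j$, since $V_{-k}^HQ_b\subseteq V_{-k+\kappa}^H$;
\item the coefficient of $t^j$ in $\Phi_{t\zeta}\bigl(BP_a,Q_bA'(t\zeta)\bigr)$ is $\lambda(P_aQ_b)$.
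\end{enumerate}
Hence, for all but finitely many~$t$, we have $\rk_k\Phi_{t\zeta}\geq\rk_k\Phi+s$, while no other term of $\Pi$ decreases.
This contradicts stability and proves~\eqref{eq:claim}.

By~\eqref{eq:claim}, each coefficient of $\gamma(BG)$, viewed as a linear form in~$B$, vanishes on the left kernel of $\Phi$ on $V_{-k-\kappa}^H\times V_{k+\kappa}^H$.
It is therefore obtained by pairing $B$ with a vector of $V_{k+\kappa}^H$ through~$\Phi$.
Collecting these vectors, we find $A''\in V_{k+\kappa}^H[z]$, homogeneous of degree~$j$, such that $\Phi(B,A'')=-\gamma(BG)$ for all $B\in V_{-k-\kappa}^H$.
Set $A^{(j)}=GA'+A''$, and note that $k+\kappa=2j\kappa$.
Modulo $(z)^{j+1}$,
\[
\Phi_z\bigl(B,A^{(j)}\bigr)\equiv\Phi_z(BG,A')+\Phi(B,A'')\equiv\gamma(BG)-\gamma(BG)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Let $\Phi$ be the stable form built above, and let $k=2\ell\kappa$.
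Write $\Psi=\sum_i\zeta_i\Phi_i$, and consider the pencil $\Phi+t\Psi=\Phi_{t\zeta}$ on $V_{-k}^H\times V_k^H$.
Since $W$ has no zero divisors, the vectors $G^\ell A$, for $A$ as in Lemma~\ref{lem:lift}, form a subspace of $V_k^H$ of dimension $HN-\rk_0\Phi$.
Each of them is the constant term of a solution modulo~$t^{\ell+1}$.
Lemma~\ref{lem:pencil}(b) gives
\[
H\dim V_k-HN+\rk_0\Phi\geq\frac{\ell}{\ell+1}\rk_k\Psi.
\]
It remains to observe that $\rk_k\Psi\geq\rk_0\Psi-H(N-\dim V_{-k})$.
\end{proof}

\subsection{Injective maps by interpolation}\label{ssec:interp}

Exterior multiplication by a vector of scalars has a large kernel.
We now make it injective by replacing the scalars with operators.
As in~\cite{vdH02,BCL08}, we use that a polynomial in~$\theta$ can take prescribed values at distinct integers.
The case $\nu=1$ serves in~\S\ref{ssec:six}, and the case $\nu=4$ in~\S\ref{ssec:border}.
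Below, $S$ and $T$ are subsets of $\{0,\dots,q-1\}$.

\begin{lemma}\label{lem:interp}
Let $\nu,h\geq1$, $q=(\nu+1)h-1$ and $a=\nu h-1$.
Assume that the characteristic of\/ $\bK$ is zero or at least~$2^q$.
There are operators $P_{e,\chi}\in U_{2^{q+1}}$, for $0\leq e<q$ and $1\leq\chi\leq\nu$, such that the map
\begin{equation}\label{eq:koszul}
(A_S)_{|S|=a}\longmapsto\Bigl(\sum_{e\in T}\pm A_{T\setminus\{e\}}P_{e,\chi}\Bigr)_{|T|=a+1,\ 1\leq\chi\leq\nu}
\end{equation}
is injective on families of elements of~$W$, for every choice of signs.
\end{lemma}

\begin{proof}
Join $S$ to $(T,\chi)$ when $S\subset T$.
In this bipartite graph, $S$ has $\nu(q-a)=\nu h$ neighbors and $(T,\chi)$ has $a+1=\nu h$.
Being regular, the graph has a perfect matching.

The integers $n_S=\sum_{e\notin S}2^e$ are distinct in~$\bK$.
Choose by interpolation polynomials $f_{e,\chi}$ of degree less than $2^q$ such that, for $|S|=a$ and $e\notin S$, the value $f_{e,\chi}(n_S)$ is $1$ if $S$ is matched with $(S\cup\{e\},\chi)$, and $0$ otherwise.
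Set $P_{e,\chi}=f_{e,\chi}(\theta)X^{2^e}$.
For $e\in T$ and $S=T\setminus\{e\}$, we have $n_S=n_T+2^e$, whence
\[
A_SP_{e,\chi}X^{n_T}=A_SX^{n_S}f_{e,\chi}(\theta+n_S).
\]
Thus, if $(A_S)$ is in the kernel of~\eqref{eq:koszul}, the row vector $(A_SX^{n_S})$ is annihilated on the right by a square matrix $F(\theta)$ over the commutative ring $\bK[\theta]$.
Its entries are the $\pm f_{e,\chi}(\theta+n_S)$ on the edges of the graph, and zero elsewhere.
By construction, $F(0)$ is a signed permutation matrix, so $\det F\neq0$.
Multiplying on the right by the adjugate of $F$ gives $A_SX^{n_S}\det F=0$, and so $A_S=0$ for all~$S$.
\end{proof}

\subsection{The main bound}\label{ssec:six}

Let $q=2h-1$ and $H=\binom{2h-1}{h-1}\leq4^h$.
Denote by $\varepsilon_S$ the standard basis vectors of the exterior algebra of~$\bK^q$.
For subsets $\alpha,\beta$ of size $h-1$, define $E(y)_{\alpha,\beta}$ by
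\begin{equation}\label{eq:E}
\varepsilon_\alpha\wedge y\wedge\varepsilon_\beta=E(y)_{\alpha,\beta}\ \varepsilon_{\{0,\dots,q-1\}}.
\end{equation}
This entry is $\pm y_e$ if $\alpha$, $\beta$ and $\{e\}$ partition the index set, and zero if $\alpha$ meets~$\beta$.
We have $E^{\mathsf T}=(-1)^{h-1}E$.
As $E(y)$ represents exterior multiplication by $y$ on $\Lambda^{h-1}\bK^q$, Lemma~\ref{lem:subst} applies with
\[
\rho_E=\binom{2h-2}{h-1}=\frac{H}{2-1/h}.
\]

\begin{lemma}\label{lem:witness}
Let $P_0,\dots,P_{q-1}\in U_k$, with $k\leq m$, be such that the map $A\mapsto A^\sharp$ defined by $A^\sharp_\alpha=\sum_\beta A_\beta E(P)_{\alpha,\beta}$ is injective on~$W^H$.
Then $\rk_0E(\mu)\geq H\bigl(N-\delta(k)\bigr)$ for some $q$-tuple $\mu$ of linear forms on~$Z$.
\end{lemma}

\begin{proof}
Let $\lambda$ be a linear form on $Z$ with $\rk_0\lambda$ maximal.
It is nondegenerate on $V_0\times V_0$.
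Otherwise, there would be nonzero $B$ and $A$ in its left and right kernels, and a form $\lambda'$ with $\lambda'(BA)\neq0$; by Lemma~\ref{lem:pencil}(a), some $\lambda+t\lambda'$ would have larger rank.

Extend $\lambda$ linearly to~$W$, and set $\mu_e(C)=\lambda(CP_e)$.
Then $E(\mu)(B,A)=\sum_\alpha\lambda(B_\alpha A^\sharp_\alpha)$.
If $A\in V_{-k}^H$ is nonzero, then $A^\sharp$ is a nonzero element of $V_0^H$, so $A$ is not in the right kernel of $E(\mu)$ on $V_0^H\times V_0^H$.
Hence $\rk_0E(\mu)\geq H\dim V_{-k}$.
\end{proof}

All the ingredients of the main result are now in place.

\begin{theorem}\label{th:six}
Let $h\geq1$.
If $m\geq16h^54^h$ and the characteristic of\/ $\bK$ is zero or at least $h^34^h$, then
\[
\sL(d,r)\geq(2d+1)(2r+1)+\Bigl(2-\frac8h\Bigr)(d+1)(r+1).
\]
In particular, in characteristic zero, $\sR(n,n)\geq\sL(n,n)\geq6n^2-\bigO(n^2/\log n)$.
\end{theorem}

\begin{proof}
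Take $\ell=h$, $s=h^34^h$ and $\kappa=2s$.
Then $4^h\leq2\ell\kappa\leq m$, and Eq.~\eqref{eq:delta} gives $\delta(4^h)\leq\delta(2\ell\kappa)\leq N/h$.

When $\nu=1$ and $T$ is the complement of~$\alpha$, the map~\eqref{eq:koszul} with suitable signs is $A\mapsto A^\sharp$.
Lemmas~\ref{lem:interp} and~\ref{lem:witness}, with $k=2^{q+1}=4^h$, thus provide a form $\Psi=E(\mu)$ with $\rk_0\Psi\geq(1-1/h)HN$.

Let $\Phi_1,\dots,\Phi_g$ be the $qc$ forms obtained by evaluating $E$ at a tuple with one entry equal to some~$\lambda_i$ and the others zero.
Their span contains~$\Psi$.
Apply Proposition~\ref{prop:sparse} with the test operator of Lemma~\ref{lem:test}.
It yields a form $E(\mu')$, where $\mu'$ involves $\sigma\leq h^2HN/s\leq N/h$ of the $\lambda_i$'s, such that
\[
\rk_0E(\mu')\geq\bigl((1-1/h)^2-1/h\bigr)HN\geq(1-3/h)HN.
\]
Lemma~\ref{lem:subst} now gives
\[
\sL(d,r)\geq c-N/h+(2-1/h)(1-3/h)N\geq c+(2-8/h)N.
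\]
For the last assertion, take $h=\lfloor\frac12\log_4n\rfloor$ and $n$ large.
\end{proof}

\subsection{Approximate algorithms}\label{ssec:border}

Lemma~\ref{lem:subst} does not apply to border rank, so we use a flattening alone.
The output is about four times as large as an input, which calls for exterior powers of degree about $4q/5$.
Unbalanced flattenings of this kind were used by Kothari, Moitra and Wein~\cite{KMW24} for generic tensors.

\begin{theorem}\label{th:border}
Let $h\geq1$ and $k=32^h$.
If $m>2k$ and the characteristic of\/ $\bK$ is zero or at least~$k$, then
\[
\bR(d,r)\geq\Bigl(5-\frac1h\Bigr)(d-2k)(r-2k).
\]
In particular, in characteristic zero, $\bR(n,n)\geq5n^2-\bigO(n^2/\log n)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:interp} with $\nu=4$, so that $q=5h-1$, $a=4h-1$ and $P_{e,\chi}\in U_k$.
Let $Y_1,\dots,Y_4$ be $1$, $X^{d-k}$, $D^{r-k}$ and $X^{d-k}D^{r-k}$, and set $A_e=\sum_\chi P_{e,\chi}Y_\chi\in V_0$.
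To any bilinear map $\psi:V_0\times V_0\to Z$, attach the linear map
\[
\widehat\psi:\ (B_S)_{|S|=a}\longmapsto\Bigl(\sum_{e\in T}\pm\psi\bigl(B_{T\setminus\{e\}},A_e\bigr)\Bigr)_{|T|=a+1},
\]
with the signs of exterior multiplication.
It depends linearly on~$\psi$.
If $\psi(B,A)=f(B)f'(A)w$, then $\widehat\psi$ is the tensor product of a map of rank at most one with exterior multiplication by $\bigl(f'(A_e)\bigr)_e$, so its rank is at most $\binom{q-1}a$.
Since upper bounds on matrix rank are closed conditions, the product map~$\psi$ satisfies $\rk\widehat\psi\leq\binom{q-1}a\bR(d,r)$.

For this $\psi$, and for $B_S\in V_{-2k-1}$, the component of index $T$ is
\[
\sum_{\chi=1}^4\Bigl(\sum_{e\in T}\pm B_{T\setminus\{e\}}P_{e,\chi}\Bigr)Y_\chi.
\]
The four parentheses lie in $V_{-k-1}$.
The sum of the spaces $V_{-k-1}Y_\chi$ is direct, because the operators $X^iD^jY_\chi$ with $i<d-k$ and $j<r-k$ have distinct leading monomials.
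By Lemma~\ref{lem:interp}, $\widehat\psi$ is therefore injective on such families, and $\rk\widehat\psi\geq\binom qa(d-2k)(r-2k)$.
Finally, $\binom qa/\binom{q-1}a=q/(q-a)=5-1/h$.
For the last assertion, take $h=\lfloor\frac12\log_{32}n\rfloor$.
\end{proof}

\section{Product in characteristic ${}>0$}\label{sec:p}

Let $\bK$ have characteristic $p>0$.
Theorem~\ref{th:five} applies with $s=p$, and Theorems~\ref{th:six} and~\ref{th:border} apply, for large~$p$, with $h$ of order $\log p$.
For fixed~$p$, these bounds have the right order of magnitude.
This follows from the classical structure of $W$ over its center (\cite{Re73}; see also~\cite{BCS14}), and we include the short argument.

Set $\Delta=\partial^p$ if $D=\partial$, and $\Delta=\theta^p-\theta$ if $D=\theta$.
Both $X^p$ and $\Delta$ are central.
Every $C\in Z$ can be written $\sum_{0\leq i,j<p}C_{i,j}(X^p,\Delta)X^iD^j$, with polynomials $C_{i,j}$ of bidegree at most $(\lfloor2d/p\rfloor,\lfloor2r/p\rfloor)$.

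For $a,b\in\bK$ with $a\neq0$, let $W$ act on $\bK[X]/(X^p-a^p)$, with $X$ acting by multiplication and $D$ by $d/dX+b$, resp.\ $X\,d/dX+b$.
Then $X^p$ acts by~$a^p$, and $\Delta$ by $b^p$, resp.\ $b^p-b$.
The image of $W$ contains $X\,d/dX$, which has $p$ distinct eigenvalues, and~$X$, which permutes its eigenspaces cyclically.
So the image is the full matrix algebra, and the images of the $X^iD^j$ with $i,j<p$ form a basis of it.
One product of $p\times p$ matrices therefore gives the values of all the $C_{i,j}$ of $C=BA$ at one point.
Since $\bK$ is infinite, $C$ can be interpolated from a grid of such points.

We have obtained:

\begin{theorem}\label{th:p}
Let\/ $\bK$ be an infinite field of characteristic $p>0$, and let $R_p$ be the rank of $p\times p$ matrix multiplication over\/~$\bK$.
For $n\geq2p$,
\[
(5-1/p)\,n^2-\bigO(pn)\ \leq\ \sL(n,n)\ \leq\ \sR(n,n)\ \leq\ R_p\bigl(\lfloor2n/p\rfloor+1\bigr)^2.
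\]
Moreover, $\liminf_{n\to\infty}\sL(n,n)/n^2\geq6-\bigO(1/\log p)$.
The implied constants are absolute.
\end{theorem}

For $p=2$, Strassen's algorithm~\cite{Str69} places $\sL(n,n)$ between $\frac92n^2-\bigO(n)$ and $7(n+1)^2$.

\section{Other algebras}\label{sec:other}

The commutation rule entered the proof of Theorem~\ref{th:six} only through Lemmas~\ref{lem:test} and~\ref{lem:interp}.
Both have qualitative versions in a much wider setting.

Let $\cA$ be a $\bK$-algebra without zero divisors, generated by a finite-dimensional subspace $U_1$ that contains~$1$.
Let $U_n$ be the span of the products of $n$ elements of~$U_1$.
Throughout this section, we assume that \emph{$\cA$ satisfies no polynomial identity and that the growth ratio $\dim U_{n+1}/\dim U_n$ tends to~$1$}.
The characteristic is arbitrary.

\begin{lemma}\label{lem:test2}
For every $s\geq1$, the algebra $\cA$ has a test operator of type $(s,\kappa)$ for some~$\kappa$.
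\end{lemma}

\begin{proof}
Let $\tau=s^2$.
There are $e\geq1$ and $u_1,\dots,u_\tau\in U_e$ at which the standard polynomial takes a nonzero value $G=\sum_{\pi}\operatorname{sgn}(\pi)\,u_{\pi(1)}\cdots u_{\pi(\tau)}$.
Set $b=\tau e$ and $\kappa=sb$.
Let $\lambda$ be a linear form on $U_{2\kappa}$ with $\rho_\kappa<s$, in the notation of Lemma~\ref{lem:test}.
Two consecutive terms of $\rho_0\leq\rho_b\leq\dots\leq\rho_{sb}$ are equal, say $\rho_i=\rho_{i+b}$.
As before,
\[
I:=\{Q\in U_{i+b}:\lambda(U_{i+b}Q)=0\}=\{Q\in U_{i+b}:\lambda(U_iQ)=0\},
\]
the quotient $F=U_{i+b}/I$ has dimension less than~$s$, and $U_i$ maps onto it.
If $Q\in I\cap U_{i+b-e}$, then $\lambda(U_iu_jQ)=0$, so $u_jQ\in I$.
Hence $\hat u_j[Q]=[u_jQ]$, for $Q\in U_{i+b-e}$, defines an endomorphism of~$F$, and
\[
[G]=\sum_{\pi}\operatorname{sgn}(\pi)\,\hat u_{\pi(1)}\cdots\hat u_{\pi(\tau)}[1].
\]
This expression is multilinear and alternating in $\tau>(\dim F)^2$ endomorphisms, so it is zero.
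Thus $\lambda(G)=0$.
\end{proof}

For the second lemma, we rely on Cohn's specialization lemma~\cite[\S6.2]{Co95}.
Let $\cD$ be a skew field whose center $\cC$ is infinite, with $\dim_\cC\cD$ infinite.
Let $\cD_\cC\langle y\rangle$ be the ring freely generated over $\cD$ by indeterminates that commute with~$\cC$.
A square matrix is \emph{full\/} if it is not a product of two matrices with a smaller inner dimension.
The lemma states that every full matrix over $\cD_\cC\langle y\rangle$ becomes invertible for some values of the indeterminates in~$\cD$.

\begin{lemma}\label{lem:interp2}
For every $h\geq1$, there are $P_0,\dots,P_{2h-2}\in\cA$ such that the map $A\mapsto A^\sharp$ of Lemma~\ref{lem:witness} is injective on~$\cA^H$.
\end{lemma}

\begin{proof}
If $u,v\in U_e$ are nonzero, the subspaces $uU_n$ and $vU_n$ of $U_{n+e}$ meet nontrivially for large~$n$, by the growth assumption.
So $\cA$ is a right Ore domain, with a skew field of fractions~$\cD$.
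The center $\cC$ of $\cD$ contains~$\bK$, and $\dim_\cC\cD$ is infinite because $\cA$ has no polynomial identity.

We check that the matrix $E(y)$ of Eq.~\eqref{eq:E} is full.
On the exterior algebra of~$\bK^q$, define $M_e\varepsilon_S=x_{e,S}\,\varepsilon_{S\triangle\{e\}}$, where the $x_{e,S}$ are indeterminates and $\triangle$ is the symmetric difference.
Group the columns $(\beta,S)$ of $E(M)$ according to $\beta\triangle S$.
This splits $E(M)$ into $2^q$ diagonal blocks.
Each block carries distinct indeterminates, up to sign, on the edges of the regular graph of Lemma~\ref{lem:interp} for $\nu=1$, so its determinant is nonzero.
Give the $x_{e,S}$ values in $\bK$ for which $E(M)$ is invertible.
The homomorphism from $\cD_\cC\langle y\rangle$ to $2^q\times2^q$ matrices over $\cD$ that sends $y_e$ to $M_e$ would turn a factorization of $E(y)$ with smaller inner dimension into such a factorization of $E(M)$ over~$\cD$, which is impossible.

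Thus $E(u)$ is invertible for some $u\in\cD^q$.
Choose $v\neq0$ such that all $P_e=u_ev$ lie in~$\cA$.
Then $E(P)=E(u)v$ is invertible over~$\cD$, and $A^\sharp=\pm A\,E(P)$ as row vectors.
\end{proof}

\begin{theorem}\label{th:general}
Let $\cA$ be a finitely generated\/ $\bK$-algebra without zero divisors and without polynomial identity, filtered as above, with $\dim U_{n+1}/\dim U_n\to1$.
As $n\to\infty$, multiplying two elements of $U_n$ requires at least
\[
\dim U_{2n}+\bigl(2-o(1)\bigr)\dim U_n
\]
nonscalar multiplications or divisions.
\end{theorem}

\begin{proof}
Set $V_k=U_{n+k}$, $Z=U_{2n}$, $m=n$, $N=\dim U_n$ and $c=\dim Z$.
The inclusions~\eqref{eq:incl} hold, the products of two elements of $V_0$ span~$Z$, and $\delta(k)=o(N)$ for each fixed~$k$.
Lemmas~\ref{lem:subst} and~\ref{lem:witness} and Proposition~\ref{prop:sparse} use only the first two facts and the absence of zero divisors.
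Fix~$h$, and repeat the proof of Theorem~\ref{th:six} with Lemmas~\ref{lem:test2} and~\ref{lem:interp2} in place of Lemmas~\ref{lem:test} and~\ref{lem:interp}.
Neither $\kappa$ nor the $P_e$'s depend on~$n$, so the two values of $\delta$ that occur are at most $N/h$ for large~$n$.
The bound $c+(2-8/h)N$ follows for large~$n$, and $h$ is arbitrary.
\end{proof}

For comparison, a commutative domain over an algebraically closed field needs exactly $\dim U_{2n}$ multiplications, by evaluation and interpolation.
Theorem~\ref{th:general} covers partial differential operators with polynomial coefficients, in any fixed number of variables and in characteristic zero.
It also gives the bound $6n^2-o(n^2)$ in bidegree $(n,n)$ for the commutation rule $SX=\mathsf{q}XS$ of $\mathsf q$-recurrences, in any characteristic, when $\mathsf q$ is neither zero nor a root of unity.

\section{Conclusions, future work}

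In characteristic zero and for $\min(d,r)\to\infty$, a product of operators needs at least about as many multiplications as the two factors and the result have coefficients altogether.
For commutative polynomials, only the coefficients of the result count.

These bounds do not determine the true cost, and Theorem~\ref{th:six} improves on Theorem~\ref{th:five} only for very large bidegrees.
In characteristic zero, the algorithm of~\cite{BCL08} reduces the product to a constant number of $n\times n$ matrix products.
A superquadratic lower bound for operators would therefore give one for matrices, which is a long-standing open problem.
Larger constants seem more accessible.
Lovitz~\cite{Lo26} recently constructed explicit $n\times n\times n$ tensors of border rank $3n-o(n)$, and we do not know whether his method can be combined with Proposition~\ref{prop:sparse}.
The most concrete remaining question is to close the gap between $9/2$ and $7$ in characteristic~$2$.

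\end{document}
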